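# Recovering communities in directed graphs when most senders lie

Claude

*Autonomous unpublished manuscript*

**Abstract.** A node in a directed network chooses the edges that it sends, but not the edges that it receives. We study a blockmodel in which the members of some blocks, possibly 99% of the nodes, write their outgoing edges adversarially after seeing the rest of the graph. At least one block is honest, but its members are unknown. For fixed, known block parameters and degree $d\to\infty$ with $d=o(n)$, the optimal fraction of mislabeled nodes is $e^{-(1+o(1))dD}$. Here $D$, assumed positive, is an explicit divergence computed from the edges that honest blocks send. A polynomial-time algorithm attains this rate given one random member of each honest block, and otherwise returns a bounded list of labelings. Hence every node, liars included, can be labeled correctly above the sharp threshold $dD=\log n$. We then let the honest fraction $\alpha$ shrink in a two-block model. If the honest block is strongly disassortative, or if $\alpha$ is polynomially small, finding it requires a signal that exceeds the Kesten–Stigum scale by a factor of order $\log(1/\alpha)$. This matches the known upper bound.

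directed graphs | Stochastic co-Blockmodel | robust clustering | exact recovery

Rohe, Qin, and Yu (1) gave each node of a directed graph two labels, one for how it sends and one for how it receives. In a network of political blogs, they found a few blogs whose labels disagreed. In those cases the receiving label reflected the blog's politics. A likely reason is that a blog writes its own links, whereas other people write the links that point to it.

This suggests treating incoming edges as the reliable evidence. However, one node's incoming edges are other nodes' outgoing edges, and a coalition can vouch for its own members or frame an outsider. This paper determines how much of the receiving structure survives such a coalition.

Without an adversary, the exact recovery threshold and the optimal error exponent of blockmodels are well understood (2–4). Robust results for undirected graphs tolerate a limited number of outliers (5), or a small fraction of corrupted nodes or edges (6, 7). Feige and Kilian (8) found a planted independent set when the rest of the graph is adversarial. The closest work is by Charikar, Steinhardt, and Valiant (9), who introduced the two-block case of the directed model below. Their error bound decays as an inverse power of the degree, so it does not give exact recovery at logarithmic degree. Later work located the information-theoretic threshold for a small honest block up to a logarithm (10, 11).

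We obtain the optimal exponential error for any fixed number of blocks, and we show that the logarithm is necessary in the regimes stated above. The algorithm relies on a feature stressed in ref. 1: rows and columns index the same nodes. A better labeling of the columns therefore tells us which rows to believe.

> **Significance.** Link spam and fake accounts corrupt the edges that nodes send. In a directed blockmodel, honest blocks that can tell the blocks apart suffice to label every node, even when the honest nodes are a small, unidentified minority. We give the exact amount of data required and an efficient method that needs no more.

## Method: VOUCH

Fix $K\ge2$, positive proportions $\pi_1,\dots,\pi_K$, and a nonempty set $\mathcal C\subset[K]$ of *protected* blocks. The other blocks are *exposed*. Fix rates $B_{ck}>0$ for $c\in\mathcal C$ and $k\in[K]$.

**Definition 1.** The labels $z_1,\dots,z_n$ are drawn independently from $\pi$. For $z_i\in\mathcal C$, the entries $A_{ij}$, including loops, are independent Bernoulli variables with means
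$$P_{ij}=(d/n)B_{z_iz_j}.$$
An adversary sees $z$ and these rows, and then writes all remaining rows of $A\in\{0,1\}^{n\times n}$. Afterward, one *trusted node* $v_c$ is drawn uniformly from each protected block $c$.

For the Stochastic co-Blockmodel of ref. 1, take the blocks to be the pairs of sending and receiving labels, merging exposed pairs that share a receiving label. Trusted nodes, or a list of answers, are needed in general because a large coalition can stage a counterfeit protected block.

Let $\psi_t(x,y)=(1-t)x+ty-x^{1-t}y^t$, and define
$$f_{kl}(t)=\sum_{c\in\mathcal C}\pi_c\psi_t(B_{ck},B_{cl})+\mathbf 1\{k,l\in\mathcal C\}\sum_{g=1}^K\pi_g\psi_t(B_{kg},B_{lg}),$$
$$D=\min_{k\ne l}\ \max_{0\le t\le1}f_{kl}(t).\tag{1}$$
This is the Chernoff–Hellinger divergence (2) of the admissible evidence. Incoming edges count only if they come from protected blocks. Outgoing edges count only when both candidate labels are protected.

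Given incoming counts $T_{jc}$ and a labeling $x$, put $O_{jg}=\sum_{i:x_i=g}A_{ji}$ and
$$\begin{aligned}\Lambda_j(k,l)={}&\sum_{c\in\mathcal C}\Big[T_{jc}\log\frac{B_{ck}}{B_{cl}}-d\pi_c(B_{ck}-B_{cl})\Big]\\&+\mathbf 1\{k,l\in\mathcal C\}\sum_g\Big[O_{jg}\log\frac{B_{kg}}{B_{lg}}-d\pi_g(B_{kg}-B_{lg})\Big].\end{aligned}\tag{2}$$
The rule $\mathrm{Relabel}(T,x)$ gives node $j$ the label $k$ for which $\Lambda_j(k,l)>0$ for all $l\neq k$. If there is no such $k$, it gives label 1. Write $A_i$ for row $i$, $P^x_{ij}=(d/n)B_{x_ix_j}$, and $\|\cdot\|$ for the Euclidean or operator norm.

**VOUCH.** Input: $A$, the parameters $d,\pi,B,\mathcal C$, and the trusted nodes.

1. Let $I_0$ be the rows with at most $d\log d$ edges. Let $J_0$ be the columns with at most $d^{3/2}$ edges from $I_0$.
2. Run list-decodable mean estimation (Fact A.2) on the vectors $(n/d)A_{i,J_0}$, $i\in I_0$, with fraction $\min_c\pi_c/2$ and $s^2=nd^{-1/2}\log d$. Pad the outputs with zeros and clip them to $[0,\max B]$. Call the list $\mathcal M$.
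3. For each $c\in\mathcal C$, let $\hat\mu_c$ be the $\mu\in\mathcal M$ that minimizes
$$\max_{\mu',\mu''\in\mathcal M}\big|\langle (n/d)A_{v_c}-\mu,\ \mu'-\mu''\rangle\big|.$$
4. Let $x'_j$ be the $k$ that minimizes $\sum_c(\hat\mu_c(j)-B_{ck})^2$. Set $x=\mathrm{Relabel}(T,x')$ with $T_{jc}=d\pi_cB_{cx'_j}$.
5. Repeat the following $\lceil\log_2n\rceil$ times, and then output $x$.
   - Let $I=\{i\in I_0:x_i\in\mathcal C\}$. Let $J$ be the columns with at most $d^{3/2}$ edges from $I$.
   - Maximize $\sum_iw_i$, to additive accuracy 1, over $w\in[0,1]^I$ subject to
   $$\|\operatorname{diag}(w)(A-P^x)_{I\times J}\|\le d^{15/16}.\tag{3}$$
   - Set $T_{jc}=\sum_{i\in I:x_i=c}w_iA_{ij}$, and replace $x$ by $\mathrm{Relabel}(T,x)$.

Without trusted nodes, skip step 3 and run steps 4 and 5 for every choice of $(\hat\mu_c)$ from $\mathcal M$.

Spectral reweighting comes from robust mean estimation (9, 12), and likelihood refinement is standard (2, 4). Liu and Moitra (6) also use convex programs to improve a rough labeling robustly. Here the corruption itself shrinks from round to round. Under constraint **3**, $m$ wrongly accepted rows can mislead only $o(m)$ columns, so fewer rows are wrongly accepted in the next round.

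## Results

All limits are as $n\to\infty$.

**The Optimal Error and the Exact Recovery Threshold.**

**Theorem 1.** *In Definition 1, suppose that $D>0$, $d\to\infty$, and $d=o(n)$. Uniformly over adversaries, with probability $1-o(1)$, VOUCH mislabels at most*
$$n\,e^{-(1-o(1))dD}$$
*nodes. It runs in polynomial time. Without trusted nodes, it returns $O(1)$ labelings, one of which satisfies this bound.*

**Theorem 2.** *Suppose that $D>0$, $d\to\infty$, and $dD\le(1-\eta)\log n$ for a fixed $\eta>0$. There is an adversary against which every estimator mislabels at least $n\,e^{-(1+o(1))dD}$ nodes with probability $1-o(1)$. This holds even if the estimator uses the trusted nodes and returns a bounded list.*

Thus $dD=\log n$ is the sharp threshold for labeling every node, and there is no computational gap. For example, let an honest fraction $\alpha$ link to honest nodes with probability $a\log n/n$ and to other nodes with probability $b\log n/n$. The threshold is
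$$\alpha\max_t\psi_t(a,b)=1,$$
for every fixed $\alpha\in(0,1)$.

Both direction and protection are essential.

- Suppose that there are two exposed blocks and that the liars link to everyone. The symmetrized graph then carries no information about which exposed block a liar belongs to.
- Suppose that any row of an ordinary directed blockmodel may be corrupted. The adversary can redraw one node's label, row, and column. This alters only $O(d)$ rows and makes exact recovery impossible.

**A Small Honest Block.** Now let each node belong to the honest set $S$ independently with probability $\alpha$. Honest nodes link to $S$ with probability $a/n$ and to other nodes with probability $b/n$. The other rows are adversarial, and one uniform trusted node $v\in S$ is revealed. The parameters are known and may depend on $n$. Put
$$\gamma=\alpha^2(a-b)^2/b,\qquad \operatorname{ov}(T,S)=|T\cap S|/|T\cup S|.$$
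For $1/\alpha$ blocks of equal size and no adversary, the Kesten–Stigum threshold is at $\gamma\asymp1$.

**Theorem 3.** *For all $\varepsilon,\eta>0$, there are $C,c,\alpha_0>0$ such that the following holds whenever $n^{-1/2}\le\alpha\le\alpha_0$, $0\le a\le2b$, and $0<b\le n/2$.*

*(i) If $\gamma\ge C\log(1/\alpha)$, some estimator $\hat S$ has $\mathbb E\operatorname{ov}(\hat S,S)\ge1-\varepsilon-o(1)$ against every adversary.*

*(ii) Suppose that $\gamma\le c\log(1/\alpha)$, and that either $a\le b/2$ or $\alpha\le n^{-\eta}$. Then there is an adversary against which every estimator has $\mathbb E\operatorname{ov}(\hat S,S)\le\varepsilon+o(1)$.*

Part (i) is essentially due to ref. 10 and uses exhaustive search. We include a short proof. Part (ii) is the new statement. It shows that the logarithmic gap between that bound and the Kesten–Stigum scale is real.

Taking $a=n$ and $b=n/2$ shows that the threshold for a directed semirandom planted clique has order exactly $\sqrt{n\log n}$. For the undirected version, Steinhardt (11) proved impossibility for cliques of size $o(\sqrt n)$, and an efficient algorithm reaches order $\sqrt{n\log n}$ (13). We borrow Steinhardt's device of placing competing sets on the lines of a finite plane. Our lower bound applies to the directed model only.

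## Discussion

The blog analysis of ref. 1 suggested that a node is better judged by what it receives than by what it sends. Eq. **1** makes this precise: it specifies which edges remain informative when senders lie, and Theorems 1 and 2 show that no other edges improve the error exponent.

Several questions remain. VOUCH uses known parameters and has no degree correction. Theorem 3(ii) does not cover an assortative block of fixed proportion. We also do not know whether Theorem 3(i) can be achieved in polynomial time in sparse graphs.

## SI Appendix

### A. Preliminaries

We use two published results.

**Fact A.1** (ref. 14, Theorem 1.1). Let an undirected graph on $N$ vertices have independent edges with probabilities $p_{ij}$, and put $\Delta=N\max p_{ij}$. With probability at least $1-1/N$, the following holds. Choose any set of at most $10N/\Delta$ vertices, and reduce the weights of their edges arbitrarily. If the resulting adjacency matrix $A'$ has maximum degree $\Delta'$, then $\|A'-\mathbb EA\|\le C(\sqrt\Delta+\sqrt{\Delta'})$.

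**Fact A.2** (9, 15). For each $\theta>0$, there is a polynomial-time algorithm that takes a collection of vectors and a number $s$, and returns at most $C_\theta$ vectors. If a fraction at least $\theta$ of the inputs has empirical covariance of norm at most $s^2$, then, with probability $1-o(1)$, one output is within $C_\theta s$ of their mean.

In sections A–C, constants depend only on $\pi$ and $B$. Let $S_k=\{i:z_i=k\}$ and $H=\bigcup_{c\in\mathcal C}S_c$. The *protected graph* consists of the edges sent by $H$. A node is *heavy* if its in-degree or out-degree in that graph exceeds $d\log d$. Let $G$ be the set of nodes that are not heavy.

Let $\Lambda^*$ be Eq. **2** evaluated at the true counts
$$T^*_{jc}=\sum_{i\in S_c}A_{ij},\qquad O^*_{jg}=\sum_{i\in S_g}A_{ji}.$$
Call $j$ *bad* if any of the following holds:

- $j$ is heavy;
- $j$ is joined to a heavy node in the protected graph;
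- $\Lambda^*_j(z_j,l)\le d/\sqrt{\log d}$ for some $l\ne z_j$.

The set $\mathcal B$ of bad nodes does not depend on the adversary. Write $m_0=|\mathcal B|$.

**Lemma A.3.** *Under the assumptions of Theorem 1, the following hold with probability $1-o(1)$.*

*(a) $|S_k|=(\pi_k+o(1))n$ for all $k$, and $m_0\le ne^{-(1-o(1))dD}\le n/d^2$.*

*(b) If $I\subset H$ and all row and column sums of $A_{I\times J}$ are at most $d^{3/2}$, then $\|(A-P)_{I\times J}\|\le Cd^{3/4}$.*

*(c) For every $u\in[-1,1]^n$, both*
$$\sum_{j\in H\setminus\mathcal B}\Big(\sum_iA_{ji}u_i-\sum_{i\in G}P_{ji}u_i\Big)^2\quad\text{and}\quad\sum_{j\notin\mathcal B}\Big(\sum_{i\in H}A_{ij}u_i-\sum_{i\in H\cap G}P_{ij}u_i\Big)^2$$
*are at most $Cd^{3/2}\|u\|_1$.*

*Proof.* (a) The block sizes follow from the law of large numbers. By binomial tail bounds, a given node is heavy or has a heavy neighbor with probability $e^{-\omega(d)}$.

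Given $z_j=k$, the other nodes contribute independent terms to $\Lambda_j^*(k,l)$. Averaging over their labels and edges gives
$$\mathbb E e^{-t\Lambda_j^*(k,l)}=\exp\{-df_{kl}(t)+O(1+d^2/n)\},\qquad 0\le t\le1.$$
Chernoff's bound yields $\mathbb Em_0\le ne^{-(1-o(1))dD}$. By Markov's inequality, $m_0\le d\,\mathbb Em_0$ with probability at least $1-1/d$.

(b) Condition on $z$, and regard the protected graph as a bipartite graph on $2n$ vertices. Delete every edge outside $I\times J$ that meets a copy of a heavy node. There are at most $2n/d^2$ such copies, and the remaining degrees are at most $d^{3/2}$. Apply Fact A.1 and restrict to $I\times J$.

(c) Apply (b) to $(H\cap G)\times G$. Use $\|u\|^2\le\|u\|_1$ and the fact that a node outside $\mathcal B$ has no heavy neighbor in the protected graph. ∎

### B. Proof of Theorem 1

Work on the event of Lemma A.3, with $d$ large.

**Initialization.** Let $\mu_c(j)=B_{cz_j}$. The rows in $I_0$ contain at most $nd\log d$ edges, so $|J_0^c|\le nd^{-1/2}\log d$.

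The set $S_c\cap I_0$ has at least $\pi_cn/2$ members. By Lemma A.3(b), their vectors in step 2 have second-moment matrix about $\mu_c|_{J_0}$ of norm at most $Cnd^{-1/2}$. By Fact A.2, $\mathcal M$ has bounded size and contains a vector $\mu_c^*$ with
$$\|\mu_c^*-\mu_c\|^2\le Cnd^{-1/2}\log d.\tag{4}$$

The list is determined before $v_c$ is drawn. Apply Lemma A.3(c) to the finitely many bounded vectors $u=\mu'-\mu''$. Including the heavy nodes in the sum involving $P$ changes it by $O(1)$. Hence all but $O(nd^{-1/10})$ nodes $v\in S_c$ satisfy
$$|\langle(n/d)A_v-\mu_c,u\rangle|\le Cnd^{-1/5}\quad\text{for all such }u.$$
With probability $1-o(1)$, $v_c$ is one of these nodes. By Eq. **4** and Cauchy–Schwarz, the criterion in step 3 is then at most $Cnd^{-1/5}$ at $\mu_c^*$, and therefore also at $\hat\mu_c$. Taking $u=\hat\mu_c-\mu_c^*$ gives
$$\|\hat\mu_c-\mu_c\|^2\le Cnd^{-1/5}.\tag{5}$$
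Without trusted nodes, the choice $\hat\mu_c=\mu_c^*$ satisfies Eq. **5**.

Call $k$ and $l$ equivalent if $B_{ck}=B_{cl}$ for all $c\in\mathcal C$. By Eq. **5**, $x'_j$ is equivalent to $z_j$ for all but $O(nd^{-1/5})$ nodes. Let $\kappa(x,y)=x\log(x/y)-x+y$. For such a node with $z_j=k$, the first sum in Eq. **2** equals $d\sum_c\pi_c\kappa(B_{ck},B_{cl})$.

For $k,l\in\mathcal C$, apply Lemma A.3(c) to a constant multiple of $u_i=\log(B_{kx'_i}/B_{lx'_i})$. This quantity depends only on the equivalence class of $x'_i$. For all but $O(nd^{-3/10})$ nodes of $S_k$, the second sum in Eq. **2** is therefore $d\sum_g\pi_g\kappa(B_{kg},B_{lg})+o(d)$.

Since $D>0$, the total is at least a positive multiple of $d$. Thus step 4 makes at most $nd^{-1/6}$ errors.

**Contraction.** Suppose that $x$ has $m\le nd^{-1/6}$ errors. We show that one round of step 5 leaves at most
$$m_0+(m+1)/4\tag{6}$$
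errors.

Let $I^*=\{i\in I:x_i=z_i\}$. Then $I^*\subset H$ and $|I\setminus I^*|\le m$. The vector $\mathbf 1_{I^*}$ satisfies constraint **3**. Indeed, Lemma A.3(b) bounds $\|(A-P)_{I^*\times J}\|$ by $Cd^{3/4}$. Also, $(P-P^x)_{I^*\times J}$ has at most $m$ nonzero columns, so its norm is at most $Cd\sqrt{m/n}\le Cd^{11/12}$. Consequently,
$$\sum_{i\in I}(1-w_i)\le m+1.$$

Put $\delta=1/\log d$. We count the nodes outside $\mathcal B$ whose statistics can be disturbed, in four groups.

*Discarded columns.* A node outside $\mathcal B$ receives at most $d\log d$ edges from $H$. The rows in $I\setminus H$ send at most $md\log d$ edges. So at most $2md^{-1/2}\log d$ nodes outside $\mathcal B$ are missing from $J$.

*Wrongly accepted rows.* For $j\notin\mathcal B$,
$$T_{jc}-T^*_{jc}=\sum_{i\in I\setminus I^*:\,x_i=c}w_iA_{ij}-\sum_{i\in S_c\cap G}u_iA_{ij},\tag{7}$$
where $u_i=1-w_i$ on $I^*$ and $u_i=1$ otherwise. Centering the first sum by $P^x$ changes it by $O(md/n)=o(\delta d)$. By constraint **3**, the centered sums form a vector on $J$ with squared norm at most $md^{15/8}$. Hence the first sum exceeds $\delta d$ for at most $Cmd^{-1/8}\log^2d$ columns in $J$.

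*Lost honest rows.* A member of $(S_c\cap G)\setminus I^*$ is mislabeled. The weights in the second sum of Eq. **7** therefore total at most $2m+1$. By Lemma A.3(c), that sum exceeds $\delta d$ for at most $C(m+1)d^{-1/2}\log^2d$ nodes outside $\mathcal B$.

*Outgoing counts.* We have $O_{jg}-O_{jg}^*=\sum_iA_{ji}u_i$ for a vector $u\in\{-1,0,1\}^n$ with $\|u\|_1\le m$. By Lemma A.3(c), this exceeds $\delta d$ in absolute value for at most $Cmd^{-1/2}\log^2d$ nodes of $H\setminus\mathcal B$. For an exposed node, the statistics $\Lambda_j(z_j,l)$ do not involve outgoing counts.

The four groups contain $o(1)(m+1)$ nodes in total. Every other node outside $\mathcal B$ satisfies
$$|\Lambda_j(z_j,l)-\Lambda_j^*(z_j,l)|\le Cd/\log d<d/\sqrt{\log d}\quad\text{for all }l\ne z_j,$$
and so receives its correct label. This proves the bound **6**.

That bound preserves the condition $m\le nd^{-1/6}$. After $\lceil\log_2n\rceil$ rounds, the number of errors is at most $(4m_0+1)/3+1/n$. Being an integer, it is at most $2m_0$. Lemma A.3(a) completes the proof. Each round solves one semidefinite program, so the running time is polynomial. ∎

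### C. Proof of Theorem 2

Let $(k,l)$ attain $D$. If exactly one of these blocks is protected, let it be $k$.

**The adversary.** The adversary leaves all exposed rows empty, with one exception. If $k$ is protected and $l$ is exposed, each node of block $l$ independently becomes an *impostor* with probability $1/d$. An impostor draws its row with the rates of block $k$. Impostors are kept rare because their rows reveal information about other nodes.

Give impostors a new label $l'$. In the other cases put $l'=l$. The graph is now a directed blockmodel with independent labels.

**Many nodes are ambiguous.** Fix a set $U$ of $\lfloor n/d^2\rfloor$ nodes, and condition on the labels outside $U$. Note that $d=O(\log n)$. With probability $1-o(1)$, each original block $g$ has $(\pi_g+O(d^{-2}))n$ members outside $U$, and there are $O(n/d)$ impostors.

For $j\in U$, let $L_j$ be the log-likelihood ratio of $k$ against $l'$, based on the entries $A_{ij},A_{ji}$ with $i\notin U$. Multiplying the Bernoulli moment generating functions gives
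$$\log\mathbb E_ke^{-tL_j}=-df_{kl}(t)+O(1).$$
The same expansion holds for the first two derivatives in $t\in[0,1]$. The impostor rows contribute only to the $O(1)$ term.

The function $f_{kl}$ vanishes at 0 and 1, so its maximizer is interior. Under the exponential tilt at that maximizer, $L_j$ has mean $O(1)$ and variance $O(d)$. Chebyshev's inequality and a change of measure give
$$\mathbb P_k(|L_j|\le d^{2/3})\ge e^{-dD-d^{2/3}-O(1)}.$$

Let $\mathcal A$ be the set of $j\in U$ that have label $k$ or $l'$, satisfy $|L_j|\le d^{2/3}$, and have no edge within $U$. The first two conditions are independent across $j$. Given all labels and all entries outside $U\times U$, the third fails with probability $O(1/d)$. By Chernoff's and Markov's inequalities, $|\mathcal A|\ge ne^{-(1+o(1))dD}$ with probability $1-o(1)$.

**Ambiguous nodes cause errors.** Reveal $\mathcal A$ and all labels outside it. Drawing the trusted nodes from outside $U$ changes their law by $o(1)$ in total variation, and then they add no information.

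Switching a label in $\mathcal A$ between $k$ and $l'$ does not change $\mathcal A$. Given the graph and all other labels, the odds of $k$ against $l'$ at $j\in\mathcal A$ equal the prior odds times $e^{L_j+O(1/d)}$. Each label therefore has conditional probability at least $\zeta=e^{-2d^{2/3}}$.

The number of errors of any estimator thus stochastically dominates a $\mathrm{Binomial}(|\mathcal A|,\zeta)$ variable. Its mean is at least $ne^{-(1+o(1))dD}\to\infty$, so concentration gives the claim. A union bound handles bounded lists. ∎

### D. Proof of Theorem 3

Write $s=\alpha n$, and assume $\varepsilon<1$.

**Part (i).** Since $\alpha^2n\ge2\gamma$, for large $C$ there is an integer $\rho$ between $\varepsilon\alpha^2n/100$ and $\varepsilon\alpha^2n/50$. Call a set $T$ *valid* if $s/2\le|T|\le2s$ and
$$\Big|\sum_{i\in R,\,j\in U}A_{ij}-\frac\rho n\big(a|U\cap T|+b|U\setminus T|\big)\Big|\le\frac{\varepsilon|a-b|\rho\alpha}{16}$$
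for all $R\subset T$ with $|R|=\rho$ and all $U$ with $|U|\le2s$.

For $T=S$, Bernstein's inequality bounds each failure probability by $2e^{-c'\varepsilon^3\gamma s}$. There are at most $e^{C's\log(1/\alpha)}$ pairs $(R,U)$. So $S$ is valid with probability $1-o(1)$.

Suppose that two valid sets $T,T'$ share at least $\rho$ nodes. Choose $R$ in their intersection, and take $U=T\setminus T'$ and then $U=T'\setminus T$. This gives $|T\triangle T'|\le\varepsilon s/4$.

Choose a maximal family of valid sets whose pairwise intersections have fewer than $\rho$ nodes. It has fewer than $\lceil4/\alpha\rceil\le5/\alpha$ members, since that many would cover at least $2n-\varepsilon n/4$ nodes. Output the first member that contains $v$, or the empty set if there is none.

By maximality, some member shares at least $\rho$ nodes with $S$. Every such member is within $\varepsilon|S|/2$ of $S$. The other members together cover at most $5\rho/\alpha\le\varepsilon|S|/5$ nodes of $S$. Hence the expected overlap is at least $1-2\varepsilon-o(1)$. Rescale $\varepsilon$.

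**Part (ii).** We build one graph in which many overlapping sets all look honest.

Fix $r\ge2$ and a large prime $q$. Let $\Pi=\mathbb F_q^2$, and let $\mathcal L$ consist of the $rq$ lines in $r$ fixed directions. For $p\in\Pi$, let $C_p$ be the union of the $r$ lines through $p$. A line of $\mathcal L$ that misses $p$ meets $C_p$ in exactly $r-1$ points.

**Lemma D.1.** *Let $\phi_r=e^{-2r}/(6r)$, $0<\phi\le\phi_r$, and $q\ge q_0(r)$. There are $\beta\in(0,2q^{-1/(4r)}]$ and a random pair $(\xi,e)\in(\Pi\cup\{\varnothing\})\times\{0,1\}^\Pi$ such that $\mathbb P(\xi=p)=\phi/q^2$ for each $p\in\Pi$ and, for every $\ell\in\mathcal L$:*

- *if $\xi\in\ell$, then $e\equiv1$ on $\ell$;*
- *given $\xi\notin\ell$, the coordinates of $e$ on $\ell$ are independent Bernoulli$(\beta)$.*

*Proof.* We first define the law given $\xi\in\Pi$, and then use the case $\xi=\varnothing$ to cancel its bias exactly.

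Put $\beta_0=q^{-1/(4r)}$. Draw $p$ uniformly from $\Pi$. Set $e=1$ on $C_p$, and make the other coordinates independent Bernoulli$(\beta_0)$. Given $p\notin\ell$, the density of $e|_\ell$ relative to the Bernoulli$(\beta_0)$ product law is
$$Z_\ell(x)=\frac{\beta_0^{1-r}}{q(q-1)}\sum_{p'\notin\ell}\mathbf 1\{x\equiv1\text{ on }C_{p'}\cap\ell\}.$$
Each point of $\ell$ belongs to $C_{p'}$ for $(r-1)(q-1)$ points $p'\notin\ell$. So changing one coordinate changes $Z_\ell$ by at most $rq^{-3/4}$.

For fixed $p\notin\ell$, the mean of $Z_\ell(e|_\ell)$ is therefore at most $1+r^2q^{-3/4}\le3/2$. Let $E$ be the event that $Z_\ell(e|_\ell)\le2$ for all $\ell\not\ni p$. McDiarmid's inequality gives
$$\mathbb P(E^c\mid p)\le rq\,e^{-\sqrt q/(2r^2)}\le q^{-2}.$$

Condition on $E$. By translation invariance, $p$ remains uniform. Let $\mu_\ell$ be the resulting law of $e|_\ell$ given $p\notin\ell$. It is at most three times the Bernoulli$(\beta_0)$ product law.

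All coordinates have the same mean $\beta$ under every $\mu_\ell$. To see this, note that the overall mean of a coordinate is translation invariant and equals $1/q+(1-1/q)\beta$. Before conditioning on $E$, the corresponding value was $\beta_0+(1-\beta_0)(r-1)/q$. Thus $\beta_0\le\beta\le\beta_0+r/q$. Writing $\nu$ for the Bernoulli$(\beta)$ product law on a line, we obtain
$$\mu_\ell\le3\Big(\frac{1-\beta_0}{1-\beta}\Big)^q\nu\le3e^{2r}\nu.$$

With probability $\phi$, let $(\xi,e)$ be the conditioned pair $(p,e)$. Otherwise set $\xi=\varnothing$, choose one of the $r$ directions uniformly, and fill its $q$ lines independently with laws
$$\kappa_\ell=(1+\lambda)\nu-\lambda\mu_\ell,\qquad\lambda=\frac{r\phi(1-1/q)}{1-\phi}.$$
These are probability laws because $3e^{2r}\lambda\le1$, and their coordinate means are $\beta$. A line in any other direction meets each of the $q$ independent lines once, so it has law $\nu$.

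On the event $\xi\notin\ell$, the measure of $e|_\ell$ is therefore
$$\phi(1-1/q)\mu_\ell+(1-\phi)\Big[\nu+\frac\lambda r(\nu-\mu_\ell)\Big]=(1-\phi/q)\,\nu.\qquad∎$$

**The graph.** Take $r=\lceil3/\varepsilon\rceil$. Choose a prime $q\in[\phi_r/(2\alpha),\phi_r/\alpha]$, and put $\phi=\alpha q$. For small $\alpha_0$, the lemma applies and $\beta\le\alpha^{1/(5r)}$.

Give the nodes independent pairs $(\xi_j,e_j)$. Define
$$V_p=\{j:\xi_j=p\},\qquad S_\ell=\{j:\xi_j\in\ell\}.$$
Each $S_\ell$ includes every node independently with probability $\alpha$.

Let $Q_a$ and $Q_b$ be the Bernoulli product laws on $V_p$ with means $a/n$ and $b/n$. Let $F$ be the normalization of $(Q_b-\beta Q_a)_+$. Independently for each $j$ and $p$, draw $(A_{ij})_{i\in V_p}$ from $Q_a$ if $e_j(p)=1$, and from $F$ otherwise. Rows with $\xi_i=\varnothing$ are empty.

**Every line looks honest.** Fix $\ell$, and condition on the sets $V_p$, $p\in\ell$. Restricted to the rows in $S_\ell$, the columns are independent. Columns in $S_\ell$ have exactly the honest law. By Lemma D.1, every other column consists of independent segments with law $\beta Q_a+(1-\beta)F$.

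The total variation distance between this law and $Q_b$ is at most the mass of $(\beta Q_a-Q_b)_+$. That mass is at most
$$\epsilon_p=Q_a(L>1/\beta),\qquad L=dQ_a/dQ_b.$$
It suffices to show that $n\sum_{p\in\ell}\epsilon_p\to0$ in probability. Note that $|V_p|$ is $\mathrm{Binomial}(n,\alpha^2/\phi)$. We may assume $\eta\le1/4$.

*Case 1: $\alpha\le n^{-\eta}$.* Under the rate $b/n$, the likelihood ratio of one entry lies in $[0,2]$, has mean 1, and has variance at most $2(a-b)^2/(bn)$. Its moment of order $h+1$ is thus at most $1+C_h(a-b)^2/(bn)$. Averaging over $|V_p|$ and applying Markov's inequality gives
$$\mathbb E\epsilon_p\le\beta^he^{C_h\gamma/\phi}.$$
Take $h=\lceil20r/\eta\rceil$, so that $\beta^h\le\alpha^{4/\eta}$. For small $c$, the bound is at most $\alpha^{3/\eta}\le n^{-3}$, which suffices.

*Case 2: $\alpha>n^{-\eta}$ and $a\le b/2$.* With probability $1-o(1)$, every $|V_p|$ is at most $2n\alpha^2/\phi$. Then
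$$L\le e^{2b|V_p|/n}\le e^{16\gamma/\phi}\le1/\beta$$
for small $c$, and every $\epsilon_p$ is zero.

Now choose $\ell$ uniformly from $\mathcal L$, independently of the graph, and set $S=S_\ell$. The set $S$ and its rows are within $o(1)$ of the honest model in total variation. Let the adversary draw the remaining rows from their conditional law in our construction. It then suffices to bound the overlap under the construction.

**The trusted node does not identify the line.** Since $s\ge\sqrt n$ and $q$ is large, with probability $1-o(1)$ every $|S_\ell|$ lies in $[0.9s,1.1s]$ and every $|V_p|$ is at most $s/r$.

Reveal all the $\xi_j$, and let $p=\xi_v$. The posterior of $\ell$ is supported on the $r$ lines through $p$, with weights proportional to $1/|S_\ell|$. Each weight is at most $1.23/r$. The corresponding sets are disjoint outside $V_p$, so every set $T$ satisfies
$$\sum_{\ell\ni p}\operatorname{ov}(T,S_\ell)\le\frac{|T|+r|V_p|}{\max(|T|,0.9s)}\le2.2.$$
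Hence every estimator has expected overlap at most $3/r+o(1)\le\varepsilon+o(1)$. ∎
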